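# Limits of the pyramidal approach to the multiobjective traveling salesperson problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We examine how far the known algorithms for the multiobjective traveling salesperson problem with special distance matrices can be improved. Let the number of objectives be fixed, and let $\mathcal B$ be the number of budget vectors in the usual dynamic program, which takes $O(n^2\mathcal B)$ operations on $n$ nodes. When $\mathcal B$ grows polynomially with $n$, we prove that every $(\min,+)$ recursion needs $n^{2-o(1)}\mathcal B$ operations in the worst case, even for a Kalmanson objective and Supnick constraints. We then show that one Kalmanson and one Supnick matrix can encode the nondominated set of any acyclic biobjective shortest path problem with polynomial overhead. Hence their nondominated points cannot be listed in output-polynomial time unless P = NP, and the largest number of extreme supported points is $n^{\Theta(\log n)}$. Finally, for Monge matrices with constant-time access to the entries, we give an algorithm outside the $(\min,+)$ model that takes $O(n\mathcal B\log^2 n)$ operations.

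**Keywords** Pyramidal tour · Multiple objectives · Lower bound · Output-polynomial time · Kalmanson matrix · Supnick matrix

## 1 Introduction

Consider a complete graph on the nodes $1,\dots,n$ with $p\ge2$ nonnegative integer distance matrices $d_1,\dots,d_p$. A Hamiltonian tour $\varphi$ has a length $d_q(\varphi)$ in each matrix, and these lengths form the *point* of the tour. The point is *nondominated* if no other point is at most as large in every component. It is *extreme supported* if it is the only point minimizing some positively weighted sum of the components. The multiobjective traveling salesperson problem (TSP) asks for the set $Y_{\rm ND}$ of nondominated points. Its basic subproblem is

$$(P)\qquad \min\ d_1(\varphi)\quad\text{subject to}\quad d_q(\varphi)\le B_q,\quad q=2,\dots,p,$$

where the $B_q$ are nonnegative integers. We put $\mathcal B=\prod_{q=2}^p(B_q+1)$ and treat $p$ as a constant.

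With one objective, several classes of matrices make the TSP easy; see Gilmore et al. (1985) and Burkard et al. (1998). Demidenko, Van der Veen and Monge matrices have an optimal tour that is pyramidal. The classes of Kalmanson (1975) and Supnick (1957) are simpler still: each has one fixed tour that is optimal for all of its matrices.

Özpeynirci and Köksalan (2010) show that pyramidal tours attain every nondominated point when all matrices come from the same one of these classes. They solve $(P)$ by a dynamic program (DP) with $O(n^2\mathcal B)$ operations. For two objectives they generate the extreme supported points one at a time and then search between them. They leave open the complexity of finding all nondominated points.

In this paper we show that the two simplest classes, taken together, already produce the worst case in three respects.

1. For $\mathcal B=n^{\Theta(1)}$, the DP is optimal among $(\min,+)$ recursions up to a factor $n^{o(1)}$ (Theorem 2).
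2. Unless P = NP, the biobjective problem has no *output-polynomial* algorithm, that is, none whose time is polynomial in the input length and $|Y_{\rm ND}|$. This holds for every pair of the five classes except Kalmanson–Kalmanson and Supnick–Supnick (Theorem 4).
3. The largest number of extreme supported points for one Kalmanson and one Supnick matrix is $n^{\Theta(\log n)}$ (Corollary 2).

We also show that for Monge matrices an algorithm that branches on the data saves a factor of order $n/\log^2n$ (Theorem 5).

The closest earlier results concern shortest paths. Bökler et al. (2017) exclude an output-polynomial algorithm for biobjective shortest paths unless P = NP. Carstensen (1983) and Mulmuley and Shah (2001) construct graphs with $n^{\Omega(\log n)}$ extreme supported points, and Gajjar and Radhakrishnan (2019) make these graphs planar. The Kalmanson–Supnick problem is a special acyclic shortest path problem, and we carry both lower bounds over to it by one embedding (Theorem 3).

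Abboud et al. (2022) and Kociumaka and Polak (2023) give conditional lower bounds for shortest paths with one budget. The first paper treats sparse graphs under the strong exponential time hypothesis, whose refutation has since been announced (see the account in arXiv:2612.27091). The second treats budgets up to $n$, under hypotheses refuted by Alman and Vassilevska Williams (2026). Theorem 2 needs no hypothesis and allows several budgets of any polynomial size. In exchange, it is confined to the $(\min,+)$ model of dynamic programming (Jerrum and Snir 1982; Jukna and Seiwert 2020).

In Sect. 2 we express the lengths of pyramidal tours through intervals. We treat any fixed number of objectives in Sect. 3, two objectives in Sect. 4, and Monge matrices in Sect. 5. We conclude in Sect. 6.

## 2 Pyramidal tours

For a symmetric matrix $d$ and nodes $i<j<k<l$, let

$$S_1=d[i,j]+d[k,l],\qquad S_2=d[i,k]+d[j,l],\qquad S_3=d[i,l]+d[j,k].$$

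The matrix is

- *Kalmanson* if always $S_1\le S_2$ and $S_3\le S_2$;
- *Supnick* if always $S_1\le S_2\le S_3$;
- *Demidenko* if $S_1\le S_2$ whenever $k=j+1$;
- *Van der Veen* if $S_1\le S_3$ whenever $k=j+1$.

Diagonal entries play no role in these four classes. A possibly asymmetric matrix is *Monge* if $d[i,j]+d[i',j']\le d[i,j']+d[i',j]$ for all $i<i'$ and $j<j'$.

Each class is a convex cone. Kalmanson and Supnick matrices are Demidenko, and Supnick matrices are also Van der Veen. A symmetric Monge matrix is Supnick: use rows $i,l$ with columns $j,k$, and rows $i,j$ with columns $k,l$.

A tour is *pyramidal* if it ascends from node 1 to node $n$ and then descends back to node 1. We use the following result, which rests on the tour improvement technique of Van der Veen (1994) and Burkard et al. (1998).

**Theorem 1** (Özpeynirci and Köksalan 2010, Theorem 1) *Suppose that $d_1,\dots,d_p$ are all Demidenko, all Van der Veen, or all Monge. Then for every tour $\varphi$ there is a pyramidal tour $\rho$ with $d_q(\rho)\le d_q(\varphi)$ for all $q$.*

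A pyramidal tour is determined by the set $X\subseteq\{2,\dots,n-1\}$ of nodes on its descending side. Call $j\in\{2,\dots,n-2\}$ a *break* if exactly one of $j,j+1$ lies in $X$, and let $Z$ be the set of breaks. Reversing the tour complements $X$. Hence undirected pyramidal tours correspond bijectively to the sets $Z\subseteq\{2,\dots,n-2\}$.

Write $Z=\{z_1<\dots<z_r\}$, $z_0=1$ and $z_{r+1}=n-1$. The tour consists of

$$\text{short edges }\{j,j+1\}\ \ (1\le j<n,\ j\notin Z)\quad\text{and}\quad\text{long edges }\{z_t,z_{t+1}+1\}\ \ (0\le t\le r).\tag{1}$$

Indeed, each long edge passes over one maximal run of nodes on the opposite side.

Our instances are built from standard generators of the Monge and Kalmanson cones (cf. Rudolf and Woeginger 1995; Chepoi and Fichet 1998). For an interval $I=\{a,\dots,b\}\subseteq\{2,\dots,n-1\}$, let $\alpha_I[i,j]$ be 1 if $i<a$ and $j>b$, and 0 otherwise. Let $\delta_I$ be the transpose of $\alpha_I$.

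If $b\le n-2$, put $I^+=\{a,\dots,b+1\}$ and $\sigma_I=\alpha_{I^+}+\delta_{I^+}$. Let $\kappa_I[i,j]$ be 0 if $i,j\in I^+$, and 1 otherwise. Finally, let $\ell[i,j]=|i-j|$.

A set *hits* $I$ if it intersects $I$, and *misses* $I$ otherwise. A statement in square brackets has value 1 if it is true and 0 if it is false.

**Lemma 1** *Let $\rho$ be a pyramidal tour with descending set $X$ and break set $Z$.*

(i) *$\alpha_I$ and $\delta_I$ are Monge, $\alpha_I(\rho)=[I\subseteq X]$, and $\delta_I(\rho)=[X\text{ misses }I]$.*

(ii) *$\sigma_I$ is Monge and Supnick, and $\sigma_I(\rho)=[Z\text{ misses }I]$.*

(iii) *$\kappa_I$ is Kalmanson, and $\kappa_I(\rho)=n-|I|+[Z\text{ hits }I]$.*

(iv) *$\ell$ satisfies every Van der Veen inequality with slack 2, and $\ell(\rho)=2(n-1)$.*

*Proof* (i) Each matrix is a product of a function of the row and a function of the column that are monotone in opposite directions. Such a product is Monge. An ascending arc passes over $I$ exactly when $I$ contains no ascending node, and there is at most one such arc. The descending case is the same.

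(ii) The matrix is symmetric and Monge. The set $Z$ misses $I$ exactly when all of $I^+$ lies on one side.

(iii) Let $i<j<k<l$. If $\{i,k\}\subseteq I^+$ or $\{j,l\}\subseteq I^+$, then both $S_1$ and $S_3$ have a zero term. If both inclusions hold, all terms vanish. So $S_1,S_3\le S_2$. The nodes of $I^+$ on one side are consecutive in $\rho$. Hence $\rho$ has $|I|$ edges inside $I^+$ if only one side occurs there, and $|I|-1$ otherwise.

(iv) This is a direct calculation. □

Thus, up to constants, a Kalmanson objective can charge for intervals that are hit, and a Supnick objective for intervals that are missed.

*Example 1* Let $d_1=\sum_j2^j\kappa_{\{j\}}$ and $d_2=\sum_j2^j\sigma_{\{j\}}$, with $j=2,\dots,n-2$. The pyramidal tours have distinct values of $d_1$ and the same value of $d_1+d_2$. By Theorem 1 there are exactly $2^{n-3}$ nondominated points, the largest number possible for these classes.

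## 3 The multiobjective TSP

Fix the constraint matrices $d_2,\dots,d_p$ and the bounds. A *$(\min,+)$ circuit* is an acyclic network whose inputs are entries of $d_1$ or real constants. Each gate takes the minimum or the sum of two earlier values. The circuit *solves $(P)$ on a class* if its output is the optimal value for every nonnegative integer $d_1$ in that class.

The circuit may depend on the constraints in any way. The DP of Özpeynirci and Köksalan, with its infeasible states deleted, is such a circuit with $O(n^2\mathcal B)$ gates.

Each input or gate $g$ *produces* a set $A_g$ of nonnegative integer vectors, indexed by the entries of $d_1$. An entry produces its unit vector, and a constant produces the zero vector. A minimum gate produces the union of its two sets, and a sum gate produces all pairwise sums. If all constants are zero, the output is $\min_{a\in A}\langle a,d_1\rangle$, where $A$ is the set produced at the output.

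The next lemma is a form of the bound of Schnorr (1976). We include a proof.

**Lemma 2** *Let $T\subseteq A$ with $|T|\ge2$. Suppose that $u+u'=v+v'$ with $u,u'\in T$ and $v,v'\in A$ always implies $v\in\{u,u'\}$. Then the circuit has at least $|T|/2$ gates.*

*Proof* Fix a derivation tree for each $u\in T$. It follows one input of each minimum gate and both inputs of each sum gate. An occurrence of $g$ in the tree gives a pair $(a,b)$, where $a$ is the vector derived there and $b=u-a$. Note that $b+A_g\subseteq A$.

If $(a,b)$ and $(a',b')$ are pairs of $g$, then $a+b'$ and $a'+b$ lie in $A$. The hypothesis gives $a=a'$ or $b=b'$. Hence the pairs of $g$ all have the same first component or all have the same second component. Call $g$ *varying* if its first components are not all equal. The output is varying, and no input is.

In the tree of $u$, take a deepest occurrence of a varying gate $g$. Its second component is determined by $g$. Its children are not varying, so their first components are also determined. Thus $u$ is determined by $g$ and, for a minimum gate, by the input followed. □

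Logarithms are to base 2.

**Theorem 2** *For every $p\ge2$ there is a constant $c$ with the following property. Given the bounds, put $b=\lceil\log\mathcal B\rceil$ and $\Delta=2^{c\sqrt{b\log b}}$. Assume that $b\ge c$ and $n\ge\Delta$. Consider one of these cases:*

(a) *the objective is Kalmanson and the constraints are Supnick;*

(b) *the objective is Van der Veen and the constraints are Supnick;*

(c) *all matrices are Monge.*

*Then there are constraint matrices for which $(P)$ is feasible and every $(\min,+)$ circuit solving $(P)$ on the class of the objective has at least $n^2\mathcal B/\Delta$ gates.*

*Proof* By Theorem 1 the optimum is attained by a pyramidal tour. We identify such a tour with its break set in cases (a) and (b), and with its descending set in case (c). In all cases we call this set $Z$.

To *charge* $w$ to an interval $I$ in $d_q$ means to add $w\sigma_I$ to $d_q$ in cases (a) and (b), and $w\delta_I$ in case (c). The tour pays $w$ exactly when $Z$ misses $I$. We can also increase the length of every pyramidal tour by 1, by adding the symmetric Monge matrix $\alpha_{\{2\}}+\delta_{\{2\}}$.

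*Parameters.* Let $N=2^{\lceil\sqrt{b\log b}\rceil}$ and $D=4bN$. Let $k_q$ be the largest positive integer with $b^2N^2D^{k_q}\le B_q$, or 0 if there is none. Put

$$k=\sum_{q=2}^pk_q,\qquad L=k(k-1)+4,\qquad m=\Big\lfloor\frac{n-2}{2LN^2}\Big\rfloor .$$

Since $D^k\le\mathcal B$, we have $k\le\sqrt{b/\log b}$. Since $B_q+1\le b^2N^2D^{k_q+1}$, we have

$$\mathcal B\le(b^2N^2D)^{p-1}(4b)^kN^k=2^{O(\sqrt{b\log b})}N^k .$$

Also $2LN^2=2^{O(\sqrt{b\log b})}$. So for sufficiently large $c$,

$$k\ge2,\qquad m\ge1,\qquad m^2N^k/2\ge n^2\mathcal B/\Delta.\tag{2}$$

*Layout.* We use $k$ variables with values in $\{0,\dots,N-1\}$. Call the numbers $2,4,\dots,2LmN^2$ *sites*. Cut them, in order, into $L$ *layers*, each consisting of $m$ *blocks* of $N^2$ sites. The *lane* of a site is the index of its block within the layer. Its *offset*, in $\{0,\dots,N^2-1\}$, is its index within the block.

The first $L/2$ layers form one *round* and the remaining layers form another. Each round has a first layer, a last layer and $\binom k2$ inner layers, one for each pair of variables. In an inner layer, the offset encodes values of its two variables.

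A set is *straight* if it consists of one site from each layer, has constant lane within each round, and has offset 0 outside the inner layers. A straight set gives each variable $i$ a list of $h=2(k-1)$ values $\xi_{i1},\dots,\xi_{ih}$, in the order of the layers. It is *consistent* if each list is constant. A consistent set is specified by $k+2$ coordinates: two lanes and $k$ values. There are $m^2N^k$ consistent sets.

*Constraints.* Assign $k_q$ of the variables to objective $q$, and give them the distinct exponents $e(i)\in\{0,\dots,k_q-1\}$. For a straight set, define

$$g_i=(h-1)(N-1-\xi_{i1})+\sum_{j=2}^h\xi_{ij},\qquad r_q(Z)=\sum_{i\text{ assigned to }q}D^{e(i)}g_i .$$

We have $0\le g_i<D$. Distributing the terms over the layers gives $r_q(Z)=\sum_{s\in Z}r_q(s)$. Here $r_q(s)\in[0,D^{k_q})$ depends only on the layer and the offset of $s$, and is zero outside the inner layers. All consistent sets have $g_i=(h-1)(N-1)$. Let $T_q$ be their common value of $r_q$.

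For a site $s$ of an inner layer, with lane $x$, define two intervals. The left interval runs from the first site after block $x$ of the preceding layer to $s$. The right interval runs from $s$ to the last site before block $x$ of the following layer.

A straight set misses the left interval exactly when its site in the layer of $s$ lies in block $x$ and after $s$. It misses the right interval exactly when that site lies in block $x$ and before $s$.

For each such $s$ and each $q$ with $k_q\ge1$, charge $D^{k_q}-r_q(s)$ to both intervals in $d_q$. In each inner layer, a straight set then pays once for every offset except its own. Its total payment is therefore $r_q(Z)$ plus a constant, and it is at most $k(k-1)N^2D^{k_q}\le B_q$. If $k_q=0$, the payment is zero. Increase all lengths in $d_q$ so that consistent sets have length exactly $B_q$.

A *window* is the interval spanned by $m$ consecutive blocks of one round. Charge $B_2+1$ to every window in $d_2$. Straight sets hit all windows. Consequently every feasible set hits all windows, and a straight set is feasible if and only if $r_q(Z)\le T_q$ for all $q$.

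*An objective whose optima are the consistent sets.* Minimize the following functions lexicographically over the feasible sets:

- $f_1=|Z|$;
- $f_2$, the number of elements that are not sites, or are sites of nonzero offset outside the inner layers;
- $f_3$, the sum of the lanes in the two first layers minus the sum of the lanes in the two last layers;
- $f_4=-\sum_qr_q(Z)$;
- $f_5=\sum_i\big(\sum_{j\ge2}\xi_{ij}^2-(h-1)\xi_{i1}^2\big)$.

Each is a sum of weights of the elements of $Z$, and we use this form to define it on all sets. Non-sites have weight zero in $f_3,f_4,f_5$.

The layers span disjoint windows, so minimizing $f_1$ and $f_2$ leaves one site per layer. The lane cannot increase from one layer to the next within a round, since a window would be missed. Hence $f_3\ge0$, with equality exactly for straight sets. Minimizing $f_4$ gives $r_q(Z)=T_q$ for all $q$. Comparing digits in base $D$, we get $\sum_{j\ge2}\xi_{ij}=(h-1)\xi_{i1}$, and therefore

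$$f_5=\sum_i\sum_{j\ge2}(\xi_{ij}-\xi_{i1})^2 .$$

So the lexicographic minimizers are exactly the consistent sets. (Testing equality through an average and convexity goes back to Behrend (1946), and Abboud et al. (2022) use it for consistency checks.)

For small $\varepsilon>0$, the function $f_1+\varepsilon f_2+\dots+\varepsilon^4f_5=\sum_{j\in Z}c_j$ has the same minimizers, and all $c_j$ are positive. We realize it, up to a constant, by a real matrix $d^0$ with positive entries.

(a) Put $c_1=c_{n-1}=1$ and take $C>\max_jc_j$. Give each edge $\{j,j+1\}$ length $C-c_j$, and every other edge length $C$. This matrix is Kalmanson because $S_2=2C$ always. By (1) it has the required tour lengths.

(b) Add a large multiple of $\ell$ to the matrix of (a), so that all Van der Veen inequalities are strict.

(c) Take the all-ones matrix plus $\sum_jc_j\alpha_{\{j\}}$.

We also need some *test matrices*. In cases (a) and (b), these are the indicator of each edge $\{j,j+1\}$ and, for each node, the indicator of the edges at that node. In case (c), they are the matrices $\alpha_{\{j\}}$ and the indicators of the rows and of the columns. If $v$ is any real linear combination of test matrices, then $d^0+tv$ is nonnegative and lies in the class for all small $t>0$.

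*The circuit.* Take a circuit that solves $(P)$ on the class. Scale an integer input by a factor tending to infinity. This shows that the circuit remains correct when its constants are replaced by zero. By homogeneity and continuity, it is then correct for all nonnegative real matrices in the class. We regard the vectors of its output set $A$ as multigraphs, directed in case (c).

Every consistent tour $\rho$ belongs to $A$. To see this, slightly decrease $c_j$ on the set of $\rho$, which makes $\rho$ the only optimal pyramidal tour. The nonnegative matrices of the class form a convex set with nonempty interior. So the circuit computes $d_1(\rho)$ on a nonempty open set. Finitely many hyperplanes cannot cover an open set, and hence $\rho\in A$.

Now let $\rho,\rho'$ be consistent tours, and let $G+G'=\rho+\rho'$ with $G,G'\in A$. Both $d^0(G)$ and $d^0(G')$ are at least the optimal value, and their sum is twice that value. So $d^0(G)$ is the optimal value. Correctness at $d^0+tv$ for small $t$ gives

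$$v(G)\ge\min\{v(\rho''):\rho''\text{ consistent}\}$$

for every linear combination $v$ of test matrices. By the separation theorem, the vector of test values of $G$ is a convex combination of those of the consistent tours. All tours have the same degrees. Their other test values are 0 or 1, and those of $G$ are integers. Hence $G$ has the same test values as a single consistent tour $\rho''$, with set $Z''$.

We claim that $G=\rho''$. Recall that every edge of $G$ belongs to $\rho$ or $\rho'$.

In cases (a) and (b), $G$ is 2-regular and has the same short edges as $\rho''$. Its long edges therefore form a perfect matching on $\{1,n\}\cup\{z,z+1:z\in Z''\}$. Regard $\{1\}$ as layer 0 and $\{n-1\}$ as layer $L+1$. By (1), each long edge is $\{z,z'+1\}$ with $z,z'$ in successive layers. Since sites are even and lie in $[2,n-2]$, no node can be both a lower end and an upper end of such edges. The matching is thus forced, and $G=\rho''$.

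In case (c), all in-degrees and out-degrees of $G$ are 1. The only available ascending arcs are $(j,j+1)$ and, for sites $s$, the arcs $(s-1,s+1)$. The test $\alpha_{\{s\}}$ shows that $G$ contains $(s-1,s+1)$ exactly when $s\in Z''$. Descending arcs leave only sites or $n$, and enter only sites or 1. So the degrees force the whole ascending path of $\rho''$. The remaining arcs descend from $n$ through $Z''$ to 1, one layer at a time, and again $G=\rho''$.

Finally, any two of the $k+2$ coordinates of $\rho''$ can be read from one of its long edges, or descending arcs in case (c). The two lanes are read from the edge between the rounds. Any other pair is read from one site of an inner layer. So on every pair of coordinates, $\rho''$ agrees with $\rho$ or with $\rho'$. If $\rho''$ differed from $\rho$ in some coordinate and from $\rho'$ in some coordinate, a pair containing these coordinates would violate this. Hence $G\in\{\rho,\rho'\}$.

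Lemma 2, applied to the consistent tours, and (2) complete the proof. □

**Corollary 1** *Let $p$ be fixed and $\mathcal B=n^{\Theta(1)}$. If all matrices are Demidenko, all Van der Veen, or all Monge, then $(\min,+)$ circuits for $(P)$ need $n^{2-o(1)}\mathcal B$ gates in the worst case.*

*Proof* Here $\Delta=n^{o(1)}$. The matrices in case (a) are Demidenko, and those in case (b) are Van der Veen. □

## 4 The biobjective TSP

Example 1 excludes algorithms that are polynomial in the input length, but not output-polynomial ones. Singleton intervals give only the unconstrained biobjective problem, whose output complexity Bökler et al. (2017) pose as an open question. We therefore use longer intervals.

The obstacle is that adding a break never decreases the Kalmanson charges and never increases the Supnick charges. So we cannot forbid a break by making it expensive in both objectives. We have to arrange that all unwanted sets are dominated by a small family of known sets.

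Let $H$ be an acyclic digraph with terminals $s\ne t$, in which every vertex lies on an $s$–$t$ path. Parallel arcs are allowed. Each arc $e$ has nonnegative integer weights $a(e)$ and $b(e)$. Let $h$ be the number of vertices plus the number of arcs, and let $Y(H)$ be the set of nondominated points of the $s$–$t$ paths.

**Theorem 3** *From $H$ one can construct in polynomial time a Kalmanson matrix $d_1$ and a Supnick matrix $d_2$, which is also Monge, on $n=2h+O(\log h)$ nodes with the following property. For some integers $F=O(h^3)$ and $S$ and some vector $\tau$, the set $Y_{\rm ND}$ is the disjoint union of the sets*

$$Y(H)+\tau+f\cdot(S,-S),\qquad f=0,\dots,F,$$

*and at most $2(F+1)$ further points. Moreover, $Y(H)$ can be recovered from $Y_{\rm ND}$ in polynomial time.*

*Proof* We give nonnegative *red* and *blue* weights to intervals. Red weights are the coefficients of $\kappa_I$ in $d_1$, and blue weights are the coefficients of $\sigma_I$ in $d_2$. Both matrices are Demidenko. By Theorem 1 and Lemma 1, up to a known translation, we minimize the red weight hit and the blue weight missed by a set $Z$. We first define coarse weights, which depend only on the graph, and then fine weights, which carry $a$ and $b$.

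*Coarse weights.* Subdivide every arc of $H$ once. Number the vertices of the resulting graph $1,3,\dots,2h-1$ in topological order, so that $s=1$ and $t=2h-1$. We identify an arc $e$ of $H$ with the number of its subdividing vertex. Let $J=\{2,\dots,2h-2\}$, and let $E$ be the set of even numbers in $J$. For $1\le u<v\le2h-1$, put

$$w(u,v)=\begin{cases}0&\text{if }(u,v)\text{ is an arc of the subdivided graph},\\0&\text{if }u,v\in E\text{ and }v=u+2,\text{ or }(u,v)=(2h-2,2h-1),\\1&\text{if }(u,v)=(1,2)\text{ or }(1,2h-1),\\3&\text{otherwise.}\end{cases}$$

For $Z\subseteq J$, let $\Phi(Z)$ be the sum of $w$ over the pairs of successive elements of $\{1\}\cup Z\cup\{2h-1\}$. Call $Z$ a *path set* if it is the set of inner vertices of an $s$–$t$ path of the subdivided graph. Following the steps of weight less than 3 from vertex 1, we find that

$$\Phi=0\text{ on path sets},\qquad\Phi(\emptyset)=\Phi(E)=1,\qquad\Phi\ge3\text{ on all other sets}.\tag{3}$$

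Let $x_j=[j\notin Z]$ for $j\in J$, and let $x_1=x_{2h-1}=0$. Then

$$\Phi(Z)=\sum_{u<v}w(u,v)(1-x_u)(1-x_v)\prod_{u<j<v}x_j=\text{const}+\sum_I\mu_I\,[Z\text{ misses }I].$$

The last sum is over the intervals $I=\{i,\dots,j\}\subseteq J$. With the convention $w(j,j)=0$,

$$\mu_I=w(i-1,j+1)-w(i,j+1)-w(i-1,j)+w(i,j).$$

Give $I$ blue weight $\mu_I$ if $\mu_I>0$, and red weight $-\mu_I$ if $\mu_I<0$. Let $R(Z)$ be the red weight hit and $U(Z)$ the blue weight missed. Then $R+U-\Phi$ is constant. For odd $j\in J$ we have $\mu_{\{j\}}=-6$, so $E$ hits every blue interval. Let $W$ be the total red weight so far. Since $|\mu_I|\le6$, we have $W=O(h^2)$.

We next make $R$ constant on path sets. For an arc $e$ of $H$ from $u$ to $v$, let $\gamma(e)$ be the red weight of the intervals lying strictly between $u$ and $e$ or strictly between $e$ and $v$. A path $P$ has $R=W-\sum_{e\in P}\gamma(e)$.

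For every $e$, add both a red and a blue weight $\gamma(e)$ to the interval $\{e,e+1\}$. A path set hits this interval exactly when the path uses $e$. So now $R=W$ on every path set. The sum $R+U$ has changed by a constant, and $E$ still hits every blue interval. If $\Lambda=O(h^3)$ is the total blue weight, then

$$R+U=\Phi+\Lambda-1,\qquad(R,U)(\emptyset)=(0,\Lambda),\qquad(R,U)(E)=(\Lambda,0).\tag{4}$$

Take the least $r$ with $F=2^r-1\ge\Lambda$, and let $n=2h+r+1$. For $0\le i<r$, give the singleton $\{2h+i\}$ red and blue weight $2^i$. Choosing among these positions adds $(f,F-f)$ to $(R,U)$, where $f$ ranges over $0,\dots,F$. Position $2h-1$ lies in no weighted interval and can be ignored.

Put $\Gamma=\Lambda+F$. By (3) and (4), there are three kinds of sets.

(i) If $Z\cap J$ is a path set, then $R=W+f$ and $R+U=\Gamma-1$.

(ii) If $Z\cap J$ is $\emptyset$ or $E$, then $R+U=\Gamma$. Since $F\ge\Lambda$, every pair of nonnegative integers with sum $\Gamma$ occurs.

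(iii) Otherwise $R+U\ge\Gamma+2$ and $U\le\Gamma$.

*Fine weights.* Let $C=\max_eb(e)$. For an arc $e$ from $u$ to $v$, put $\beta(e)=C(v-u)-b(e)\ge0$. Multiply all coarse weights by

$$S=1+4\sum_e\big(a(e)+\beta(e)\big).$$

Then add red weight $a(e)$ to $\{e\}$ and blue weight $\beta(e)$ to $\{e,e+1\}$.

The point of a set is now $S\cdot(R,U)$ plus a nonnegative *fine vector* whose components sum to less than $S/4$. Hence a smaller coarse component always gives a smaller objective value. The differences $v-u$ telescope along a path. So the fine vector of a path $P$ is $(a(P),b(P)+b_0)$, with $b_0$ independent of $P$.

*Nondominated points.* Consider a set of kind (iii). If $U\ge1$, it is dominated by a set of kind (ii) with coarse vector $(\Gamma-U+1,U-1)$. If $U=0$, it is dominated by $E$ with $f=F$, which has $R=\Gamma$ and misses no blue interval, coarse or fine. The sets of kind (ii) contribute at most $2(F+1)$ points.

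A set of kind (i) has the least possible value of $R+U$. Any set with a different coarse vector is therefore worse in some objective. The sets with the same coarse vector are the paths with the same $f$. So a set of kind (i) gives a nondominated point exactly when its path gives a point of $Y(H)$.

This proves the decomposition. Division by $S$ with remainder recovers the coarse and fine vectors of a point, and hence $Y(H)$. □

We can now determine when the nondominated points can be listed efficiently.

**Theorem 4** *Let $d_1$ and $d_2$ each range over one of the Kalmanson, Supnick, Demidenko, Van der Veen and Monge classes. If both classes are Kalmanson or both are Supnick, there is a single nondominated point, which can be found in linear time. For each of the other 13 unordered pairs, there is no output-polynomial algorithm for $Y_{\rm ND}$ unless P = NP.*

*Proof* The first statement follows from the fixed optimal tours of Kalmanson (1975) and Supnick (1957).

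For the second, take an instance of the NP-complete subset sum problem. It consists of positive integers $s_1,\dots,s_r$, where $r\ge2$, with total $\Sigma$, and a target $0<T<\Sigma$. Following the idea of Bökler et al. (2017), let $H$ be a chain of $r$ pairs of parallel arcs with weights $(s_i,0)$ and $(0,s_i)$. Add two arcs from $s$ to $t$, with weights $(0,\Sigma-T+1)$ and $(T+1,0)$.

A path of the chain has a point $(x,\Sigma-x)$, where $x$ is a subset sum. One of the two added arcs is at least as good unless $x=T$. Hence $|Y(H)|=3$ if $T$ is a subset sum, and $|Y(H)|=2$ otherwise.

The instance of Theorem 3 then has at most $5(F+1)=O(r^3)$ nondominated points. An output-polynomial algorithm would list them in polynomial time, and so decide subset sum. This settles the eight pairs in which one class is Kalmanson or Demidenko and the other is not Kalmanson.

Next add $M\ell$ to $d_1$, where $M$ is the largest entry of $d_1$. By Lemma 1(iv), the result is a Van der Veen matrix, and all pyramidal tours become longer by the same amount. By Theorem 1, $Y_{\rm ND}$ is only translated. This settles the pairs of Van der Veen with Supnick, Van der Veen and Monge.

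For the two remaining pairs we construct a Monge matrix $d_1$ and a symmetric Monge matrix $d_2$. Cut the nodes $2,\dots,n-1$, where $n=4r+2$, into $r$ layers $u_i<v_i<w_i<w_i'$. Each layer has three blocks $\{u_i\}$, $\{v_i\}$, $\{w_i,w_i'\}$, with lanes 1, 2, 3. A window is a union of three consecutive blocks.

Let $\lambda(j)$ be the lane of $j$ in layer 1, minus the lane of $j$ in layer $r$, and 0 in other layers. Let $c(v_1)=T+1$, $c(w_i)=s_i$, and $c(j)=0$ otherwise. With $\theta=r+\Sigma+10$, put

$$d_1=\theta^3\sum_{I\text{ window}}\delta_I+\sum_j\big(\theta^2+\theta\lambda(j)+c(j)\big)\alpha_{\{j\}},\qquad d_2=(T-1)\,\sigma_{\{u_1\}}+\sum_is_i\,\sigma_{\{v_i\}} .$$

Suppose first that the descending set $X$ has one node per layer and a constant lane. After subtracting $r\theta^2$ from the first objective, lanes 1, 2 and 3 give the points

$$(0,\Sigma),\qquad(T+1,0),\qquad(x,\ \Sigma-x+T-1),$$

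where $x$ is any subset sum.

Every other $X$ falls into one of three cases. It may miss a window, and then $d_1\ge\theta^3$. It may have more than $r$ nodes, and then $d_1\ge(r+1)\theta^2-9\theta$. Otherwise it has one node per layer, with lanes that never increase and are not constant, and then $d_1\ge r\theta^2+\theta$. In each case $d_1>r\theta^2+T+1$, so lane 2 dominates it.

Lane 1 or lane 2 is at least as good as lane 3 unless $x=T$. By Theorem 1, $|Y_{\rm ND}|$ is again 3 or 2 according to whether $T$ is a subset sum. □

The first phase of the algorithm of Özpeynirci and Köksalan takes polynomial time per extreme supported point. To count these points we use two known results on an acyclic digraph with $\nu$ vertices, no parallel arcs, and integer arc weights $a,b$. The length of a shortest $s$–$t$ path under $\lambda a+b$, as a function of $\lambda$, has at most $\nu^{O(\log\nu)}$ linear pieces (Gusfield 1980). For some digraphs it has $\nu^{\Omega(\log\nu)}$ pieces (Carstensen 1983; Mulmuley and Shah 2001; Gajjar and Radhakrishnan 2019).

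**Corollary 2** *The largest number of extreme supported points for one Kalmanson and one Supnick matrix on $n$ nodes is $n^{\Theta(\log n)}$.*

*Proof* By (1), the length of a pyramidal tour is a constant plus the length of the path $z_0,\dots,z_{r+1}$ under the arc lengths $d[u,v+1]-d[v,v+1]$. This gives the upper bound.

For the lower bound, take a digraph with $\nu^{\Omega(\log\nu)}$ pieces, and delete the vertices on no $s$–$t$ path. After shifting $\lambda$, choose a value $\lambda_i>0$ in the interior of each piece. Each $\lambda_i$ has a unique optimal vector $(a(P),b(P))$, and these vectors are distinct.

The number $W$ in the proof of Theorem 3 depends only on the graph. Choose an integer $M$ such that $\eta_i=\lambda_i/M\le1/(2W+1)$ for all $i$. Apply the construction to the weights $(Ma,\ b-Ma)$. These are first made nonnegative by adding a fixed multiple of $v-u$ to each arc from $u$ to $v$, which shifts all paths equally.

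Now minimize $(1+\eta_i)d_1+d_2$, ignoring the common translation. Sets of kinds (ii) and (iii) have value at least $S\Gamma$. A path with $f=0$ has value less than $S(\Gamma-1)+S\eta_iW+S/2\le S\Gamma$, and taking $f>0$ adds $S\eta_if$. Among the paths with $f=0$, the value is a constant plus

$$(1+\eta_i)Ma(P)+b(P)-Ma(P)=\lambda_ia(P)+b(P).$$

So each $\lambda_i$ gives a different extreme supported point. We have $n=O(\nu^2)$, and unused positions can be appended to reach any larger $n$. □

## 5 The TSP with Monge matrices

Theorem 2 does not cover algorithms that use comparisons to decide which states to evaluate. For Monge matrices such algorithms are faster. With one objective, Park (1991) obtains linear time by matrix searching. We use the same decomposition of pyramidal tours, and extend the halving method for monotone matrices (Aggarwal et al. 1987) from numbers to sets of vectors.

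**Theorem 5** *Let $p$ be fixed, and let $d_1,\dots,d_p$ be nonnegative integer Monge matrices whose entries can be accessed in constant time. Then all nondominated points $y$ with $y_q\le B_q$ for $q\ge2$ can be found with $O(n\mathcal B\log^2n)$ arithmetic operations and comparisons. In particular, $(P)$ can be solved within this bound.*

*Proof* Let $d[i,j]$ denote the vector of the $p$ lengths of an arc. Consider the paths through all of $1,\dots,j+1$ that descend to node 1 and then ascend. Let $P_j$ be the set of length vectors of those from $j$ to $j+1$, and $Q_j$ the set for those from $j+1$ to $j$. Then $P_1=\{d[1,2]\}$ and $Q_1=\{d[2,1]\}$. Conditioning on the neighbor $i$ of node $j+1$ gives

$$P_j=\bigcup_{i<j}\big(Q_i+a(i,j)\big),\qquad a(i,j)=d[i,j+1]+\sum_{t=i+1}^{j-1}d[t+1,t].\tag{5}$$

The same recursion holds with $P,Q$ exchanged and the matrices transposed. Prefix sums give each $a(i,j)$ in constant time. The points of the pyramidal tours are $(P_{n-1}+d[n,n-1])\cup(Q_{n-1}+d[n-1,n])$.

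Call $y$ *admissible* if $y_q\le B_q$ for all $q\ge2$. For each $P_j$ and $Q_j$ we compute a subset such that every admissible vector of the full set is componentwise at least some vector of the subset. Since $a(i,j)\ge0$, such subsets may replace the full sets in (5). We store each subset in a table of $\mathcal B$ cells indexed by $(y_2,\dots,y_p)$, keeping the least $y_1$ in each cell.

A *label* is a pair $(i,y)$ with $y$ in the table of $Q_i$. Its *value* at $j>i$ is $y+a(i,j)$. The Monge inequalities give the following property.

(∗) If $i\le i'$, then the value of $(i,y)$ minus the value of $(i',y')$ is componentwise nondecreasing in $j$ for $j>i'$.

The next procedure sends a set $A$ of labels to an interval $J$ of later indices.

**Split**$(A,J)$

Step 1. If $A$ or $J$ is empty, stop. Otherwise evaluate all labels at a median $j$ of $J$. For $q\ge2$, let $\mu_q$ be the least $q$th component of these values.

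Step 2. If the $q$th component of a label exceeds $\mu_q+B_q$ for some $q\ge2$, choose a label attaining $\mu_q$ as its *witness*.

Step 3. Distribute the other labels over $\mathcal B$ cells by components $2,\dots,p$ of their values. In each nonempty cell keep a label with least first component, and make it the witness of the rest. Enter the admissible values of the kept labels in the table of $P_j$.

Step 4. Pass the kept labels to both halves of $J\setminus\{j\}$. Pass any other label only to the left half if the index of its witness is at least its own, and only to the right half otherwise. Call Split on both halves.

Suppose that a label is not kept, and let $j'$ be $j$ or an index in the half that does not receive it. By (∗), the excess of its value over that of its witness is at least as large at $j'$ as at $j$. If the witness comes from Step 2, the label is inadmissible at $j'$, because all values are nonnegative. If the witness comes from Step 3, it is kept and is at least as good at $j'$. So nothing needed is lost.

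One call takes $O(|A|+\mathcal B)$ operations and duplicates at most $\mathcal B$ labels. At most $|J|$ calls go beyond Step 1. Each level of the recursion therefore handles at most $|A|+|J|\mathcal B$ labels, and the total work is $O((|A|+|J|\mathcal B)\log n)$.

To fill the tables of a range of indices, first fill its left half recursively. Then send the labels of that half to the right half by Split, once for each of the two recursions. Finally fill the right half recursively. Every table is complete before its labels are used. There are $O(\log n)$ levels, each taking $O(n\mathcal B\log n)$ operations.

Prefix minima over the table of complete tours remove its dominated vectors in $O(\mathcal B)$ operations. A vector that dominates an admissible vector is itself admissible. By Theorem 1, the remaining vectors are exactly the required points. □

*Remark 1* Let $\mathcal B=n^{\Theta(1)}$. By Theorem 2(c), on worst-case Monge constraints this algorithm uses fewer operations than any $(\min,+)$ circuit, by a factor $n^{1-o(1)}$.

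## 6 Conclusions

Kalmanson and Supnick matrices each have an optimal tour that is known in advance, yet combining them gives the worst case in the three respects studied here. For a fixed number of objectives and polynomial budgets, no $(\min,+)$ recursion improves on the known DP by a power of $n$. With two objectives there can be $n^{\Omega(\log n)}$ extreme supported points, and the nondominated points cannot be listed in output-polynomial time unless P = NP.

For Monge matrices, branching on the data saves almost a factor $n$. We do not know whether a similar saving in the coefficient of $\mathcal B$ is possible for Demidenko or Van der Veen matrices. Our proof of Theorem 3 uses long intervals, so it also leaves open the output complexity of the unconstrained biobjective problem.
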